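# A Short Proof That Greedy Load Coordination Is Optimal in the Majorization Order

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Mo, Chen, and Qiu showed that the total load profiles attainable by coordinating flexible loads have a least element in the majorization order, and that a sequential greedy algorithm finds it. In their model, all quantities are integers, and each load has a demand and a maximum rate and may be charged in any time slot. We give a short, self-contained proof of both statements. It tracks the unfilled volume below each level of the load profile. One load cannot reduce this volume beyond two evident bounds, and greedy charging always attains the larger one. A one-line induction then finishes the proof. Arbitrary maximum rates, service orders, and tie-breaking rules are covered at once.**

## I. Introduction

A system operator who controls the charging of flexible loads would like their sum with the base load to be flat. Mo, Chen, and Qiu [1] measure flatness by majorization, under which two profiles need not be comparable. Their main theorem [1, Theorem 4.1] says that, for integral loads sharing one time horizon, some attainable profile is nevertheless majorized by all the others. They also state that such a profile is obtained by letting each load in turn use the currently lowest time slots. The proofs are omitted in [1] and supplied in a later paper with You [2].

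Two older routes also lead to the theorem. The first is through submodularity. The attainable profiles are the integer points of a base polyhedron, so Tamir's theorem [3] gives a least majorized element; see also Frank and Murota [4]. This settles existence in much greater generality, but leaves the sequential algorithm to a separate argument. The second, and the most elementary that we know, is an induction on the loads. One reduces to unit rates and shows that a greedy step preserves majorization, by repeated use of a lemma of Fulkerson and Ryser [5], [6, Ch. 5]. That lemma compares two sorted integer vectors after one entry of each is decreased. Its difficulty is that the vectors may cease to be sorted, so equal entries need care. Miller [7] gives a short proof of it based on a notion of almost concavity.

In this paper, we keep the induction on the loads and replace its step by an explicit formula. Let $V(c)$ be the unfilled volume below the integer level $c$. Greedily charging a load with demand $r$ and maximum rate $\bar r$ changes this function by

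$$V(c)\ \longmapsto\ \max\{V(c)-r,\ V(c-\bar r)\}, \tag{1}$$

and no other way of charging the load gives a smaller value. The right-hand side is monotone in $V$, so greedy charging stays ahead of every competitor. The induction never sorts a vector, examines a tie, or splits a load. The Gale–Ryser theorem, exchange arguments, lattices, and submodularity are not used.

Testing majorization by such volumes is classical [6, Ch. 4]. The closest use of them that we know is in storage scheduling, where the volume above a level is the energy-power transform of Evans, Tindemans, and Angeli [8]. Zachary et al. [9, Theorem 2.1] follow this transform along a greedy discharge policy in continuous time. Their evolution law is an inequality that is tight at certain levels, and their proof goes on to select a critical level and to establish a separate necessary condition. Inductive majorization comparisons also appear in recent work on online water-filling [10] and hydrogen charging [11]. Our contribution is the observation that (1) is exact at every integer level and bounds all competitors, which leaves almost nothing else to prove. The results themselves are those of [1].

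Section II contains the preliminaries, and Section III states the problem. Section IV proves the theorem and deduces the properties of the algorithm. The complete proof consists of Lemma 2.1 and Section IV-A. Section V gives examples, and Section VI concludes.

## II. Notation and Preliminaries

Vectors are written in bold italics, $\mathbb N$ is the set of non-negative integers, and $a^+=\max\{a,0\}$.

### A. Preliminary on Majorization

For $\boldsymbol x\in\mathbb N^T$, let $\boldsymbol x^\downarrow$ be its rearrangement with entries $x_{[1]}\ge\dots\ge x_{[T]}$.

*Definition 1 ([6]):* For $\boldsymbol x,\boldsymbol y\in\mathbb N^T$, we write $\boldsymbol x\prec\boldsymbol y$ if the two vectors have the same sum and

$$\sum_{i\le k}x_{[i]}\le\sum_{i\le k}y_{[i]},\qquad 1\le k<T.$$

If $\boldsymbol x\prec\boldsymbol y$ and $\boldsymbol y\prec\boldsymbol x$, then $\boldsymbol x^\downarrow=\boldsymbol y^\downarrow$. Hence $\prec$ is a partial order on non-increasing vectors. An element of a set is *least* if it is majorized by every element of that set.

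### B. Volume Below a Level

We call $x_t$ the *height* of slot $t$. For an integer $c$, define

$$V_{\boldsymbol x}(c)=\sum_{t=1}^T(c-x_t)^+ .$$

This is the number of units needed to raise every slot to height at least $c$. We need one direction of the classical criterion, and include its proof.

*Lemma 2.1:* If $\boldsymbol x,\boldsymbol y\in\mathbb N^T$ have the same sum and $V_{\boldsymbol x}(c)\le V_{\boldsymbol y}(c)$ for all integers $c$, then $\boldsymbol x\prec\boldsymbol y$.

*Proof:* For $1\le k<T$, take $c=y_{[k]}$. Then

$$\sum_{i>k}(c-x_{[i]})\le V_{\boldsymbol x}(c)\le V_{\boldsymbol y}(c)=\sum_{i>k}(c-y_{[i]}).$$

Since the sums of $\boldsymbol x$ and $\boldsymbol y$ agree, this is the $k$th inequality of Definition 1. ∎

## III. Problem Formulation

We use the model of [1]. There are $T$ time slots, a base load $\boldsymbol d\in\mathbb N^T$, and $N$ flexible loads. Load $n$ has an integer demand $r_n\ge0$ and an integer maximum rate $\bar r_n\ge1$. A charging profile $\boldsymbol u\in\mathbb N^T$ is *feasible* for a load $(r,\bar r)$ if

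$$\sum_{t=1}^T u_t=r\qquad\text{and}\qquad u_t\le\bar r\ \text{ for all } t.$$

We assume $r_n\le T\bar r_n$ for every $n$, which is exactly the condition for feasible profiles to exist.

Let $\mathcal H$ be the set of sums $\boldsymbol r_1+\dots+\boldsymbol r_N$ in which each $\boldsymbol r_n$ is feasible for load $n$. The total load profile smoothing (TLPS) problem is

$$\min_{\prec}\ \boldsymbol h+\boldsymbol d\qquad\text{subject to}\quad\boldsymbol h\in\mathcal H .$$

Its attainable values, up to rearrangement, form the set

$$\mathcal S=\{(\boldsymbol h+\boldsymbol d)^\downarrow\mid\boldsymbol h\in\mathcal H\}.$$

## IV. Analysis of TLPS Problem

We first prove that a least element exists by constructing it. We then identify the construction with the algorithm of [1] and treat valley filling.

### A. Existence of Solution

Given heights $\boldsymbol x$ and a load $(r,\bar r)$ with $r\le T\bar r$, place the $r$ units one at a time. Each unit goes to a currently lowest slot among those that have received fewer than $\bar r$ units of this load, with ties broken arbitrarily. The resulting charging profile is feasible, and we call it *greedy on $\boldsymbol x$*.

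*Theorem 4.1:* In the model of Section III, the poset $(\mathcal S,\prec)$ has a least element. More precisely, start from $\boldsymbol d$ and add the loads in any order, each with a profile that is greedy on the current total. The final total $\bar{\boldsymbol s}$ satisfies $\bar{\boldsymbol s}\prec\boldsymbol h+\boldsymbol d$ for every $\boldsymbol h\in\mathcal H$.

The proof rests on the effect of a single load.

*Lemma 4.2:* Let $\boldsymbol x\in\mathbb N^T$, and let $\boldsymbol u$ be feasible for a load $(r,\bar r)$. For every integer $c$,

$$V_{\boldsymbol x+\boldsymbol u}(c)\ \ge\ \max\{V_{\boldsymbol x}(c)-r,\ V_{\boldsymbol x}(c-\bar r)\},$$

with equality if $\boldsymbol u$ is greedy on $\boldsymbol x$.

*Proof:* A unit lowers the volume below $c$ by one if it lands on a slot of height less than $c$, and by zero otherwise. This gives the first bound. The second holds term by term, because $u_t\le\bar r$.

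Let $\boldsymbol u$ be greedy. If every unit lands on a slot of height less than $c$, the first bound is attained. Otherwise, some unit lands on a slot of height at least $c$. At that moment, and hence at the end, every slot has either received $\bar r$ units or reached height at least $c$. In both cases $(c-x_t-u_t)^+=(c-x_t-\bar r)^+$, so the second bound is attained. ∎

*Proof of Theorem 4.1:* Number the loads in the order of service. Let $\boldsymbol x^n$ be the total after the first $n$ loads are added greedily. Let $\boldsymbol y^n$ be the corresponding total for any feasible profiles with sum $\boldsymbol h$. Thus $\boldsymbol x^0=\boldsymbol y^0=\boldsymbol d$. If $V_{\boldsymbol x^{n-1}}\le V_{\boldsymbol y^{n-1}}$ at all integers, then Lemma 4.2 gives, for every integer $c$,

$$\begin{aligned}
V_{\boldsymbol x^n}(c)&=\max\{V_{\boldsymbol x^{n-1}}(c)-r_n,\ V_{\boldsymbol x^{n-1}}(c-\bar r_n)\}\\
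&\le\max\{V_{\boldsymbol y^{n-1}}(c)-r_n,\ V_{\boldsymbol y^{n-1}}(c-\bar r_n)\}\ \le\ V_{\boldsymbol y^n}(c).
\end{aligned}$$

By induction, $V_{\boldsymbol x^N}\le V_{\boldsymbol y^N}$. The two vectors have the same sum, so Lemma 2.1 yields $\bar{\boldsymbol s}=\boldsymbol x^N\prec\boldsymbol y^N=\boldsymbol h+\boldsymbol d$. Since $\bar{\boldsymbol s}^\downarrow\in\mathcal S$, it is the least element. ∎

### B. Solution Algorithm

When $\bar r_n=1$, a greedy profile adds one unit to each of $r_n$ lowest slots. For unit rates, the construction above is therefore Algorithm 1 of [1], and Theorem 4.1 proves that algorithm optimal. The invariance property [1, Proposition 1] is now a consequence of optimality.

*Proposition 1:* The vector $\bar{\boldsymbol s}^\downarrow$ does not depend on the order of the loads or on how ties are broken.

*Proof:* By Theorem 4.1, any two outputs majorize each other. ∎

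Theorem 4.1 also applies to each initial segment of the loads. The schedule is thus optimal after every arrival, and earlier profiles never need revision.

*Remark 1:* For general rates, [1] first splits each load into unit-rate loads, a device also used in [12]. Our proof does not need this step, but it covers that version of the algorithm as well. Write $r=q\bar r+\delta$ with $0\le\delta<\bar r$. The split consists of $\delta$ unit-rate loads of demand $q+1$ and $\bar r-\delta$ of demand $q$. Feasible profiles for these loads sum to a feasible profile for $(r,\bar r)$. Conversely, list the units of a feasible profile for $(r,\bar r)$ in time order, and deal them cyclically to the $\bar r$ new loads. The units of one slot are consecutive and number at most $\bar r$, so they go to different loads. The first $\delta$ loads receive $q+1$ units each, and the others receive $q$. Hence splitting leaves $\mathcal H$ unchanged, and Theorem 4.1 applied to the split loads gives the same least element.

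### C. Valley-filling Behavior

An aggregated profile is *valley-filling* if it has the form $h^{vf}_t=(v-d_t)^+$ for a constant $v$. Such a profile need not belong to $\mathcal H$. As observed in [1], the greedy construction finds it whenever it does.

*Proposition 2:* If $\boldsymbol h^{vf}\in\mathcal H$, then $\bar{\boldsymbol s}=\boldsymbol h^{vf}+\boldsymbol d$.

*Proof:* Every entry of $\boldsymbol h^{vf}+\boldsymbol d$ is at least $v$. Since $\bar{\boldsymbol s}\prec\boldsymbol h^{vf}+\boldsymbol d$, the same holds for $\bar{\boldsymbol s}$. Therefore $\bar s_t\ge\max\{v,d_t\}=h^{vf}_t+d_t$ for all $t$. The sums agree, so equality holds throughout. ∎

## V. Numerical Examples

*Example 1:* Take the data of [1, Example 2], with $\boldsymbol d=[7\ 1\ 2\ 5\ 2]'$ and unit-rate demands served in the order $4,1,2,3$. Table I lists one greedy run. Each row of volumes follows from the preceding row by (1), without reference to the profiles.

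| Demand served | Total profile | $V(1)$ | $V(2)$ | $V(3)$ | $V(4)$ | $V(5)$ | $V(6)$ | $V(7)$ |
|---|---|---|---|---|---|---|---|---|
| none | 7 1 2 5 2 | 0 | 1 | 4 | 7 | 10 | 14 | 18 |
| 4 | 7 2 3 6 3 | 0 | 0 | 1 | 4 | 7 | 10 | 14 |
| 1 | 7 3 3 6 3 | 0 | 0 | 0 | 3 | 6 | 9 | 13 |
| 2 | 7 3 4 6 4 | 0 | 0 | 0 | 1 | 4 | 7 | 11 |
| 3 | 7 4 5 6 5 | 0 | 0 | 0 | 0 | 1 | 4 | 8 |

TABLE I

*Example 2:* On the same base load, the single load $(r,\bar r)=(7,2)$ has the greedy profile $[0\ 2\ 2\ 1\ 2]'$ and gives the total $[7\ 3\ 4\ 6\ 4]'$. At level $4$, the remaining volume is $\max\{7-7,\ 1\}=1$, so the rate is the binding limit. At level $7$, it is $\max\{18-7,\ 10\}=11$, so the demand is the binding limit. These are the two cases in the proof of Lemma 4.2.

## VI. Conclusion and Future Work

For integral loads with a common time horizon, the existence of a least total profile and the optimality of sequential greedy charging both follow from the monotone update (1).

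The common horizon matters for the algorithm. Take two empty slots and two loads of demand one, the second of which may use only the first slot. Greedy charging can then produce $[2\ 0]'$, although $[1\ 1]'$ is attainable. The function $V$ does not record which slots are low. It would be interesting to find a refinement of it that gives an equally short analysis of a suitable algorithm for loads with arrival times and deadlines.
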